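# The Price of Selfish Sellers in Distributed Online Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a host that refers its users to sellers who own private inventories, learn which items sell, and decide for themselves what to display. The host observes only revenues. User contexts in $[0,1]^d$ arrive in arbitrary order, and expected revenues are $\alpha$-Hölder in the context. Earlier regret bounds for this model assume that the sellers obey a protocol. We let each seller maximize its expected payoff, and we study the regret in equilibrium, averaged over the sellers' common prior, for one host and a fixed number of sellers and items.

With a percentage commission, one recommendation slot and inventories of up to four or more items, the optimal regret over $T$ users is $\tilde\Theta(T^{(3\alpha+2d)/(4\alpha+2d)})$. This is the geometric mean of $T$ and the centralized regret. A prior-free rule attains this rate in every equilibrium, and in one fixed environment no equilibrium of any referral mechanism does better. With $N\ge2$ slots and inventories of $N+2$ items, commissions can force linear regret. Finally, a randomly audited retainer, whose payments can be negative, gives the centralized rate $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$ in every equilibrium, for any fixed number of slots.

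## I. Introduction

A seller who cannot serve a customer well can still profit by passing that customer to someone who can. Tekin, Zhang and van der Schaar [1] built a model of online learning on this observation. An agent fills its recommendation slots by calling other agents, each of which picks items from a private inventory and pays a commission on sales. Nobody knows the purchase probabilities in advance. Their algorithms have regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$.

The agents in that model are selfish, but the analysis assumes that they follow the algorithms. Remark 1 of [1] addresses this gap. It observes that if the commission is a percentage of the price, then both parties want the same item to be displayed. This is correct for a single user. Over many users, however, what a seller displays also determines what it learns and how many referrals it receives later. We ask how fast the system can learn when sellers take this into account.

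We consider the users of one agent, called the host. The sellers are risk neutral, have an arbitrary common prior, and may have arbitrary side information. We prove three results.

First, with one slot and a percentage commission, the optimal equilibrium regret has exponent exactly $(3\alpha+2d)/(4\alpha+2d)$ (Theorems 1 and 2). This is larger than the exponent in [1]. So no referral mechanism that relies on commissions can make the guarantee of [1] hold for selfish sellers. The lower bound needs only one strategic seller, with four items. It holds even if the host knows the prior, exchanges messages with the sellers and selects the equilibrium. It uses a nonstationary order of arrivals and a prior under which that seller's purchase probabilities are correlated.

The reason for the lower bound is that sellers explore too much. A host with average regret $\rho$ must move almost all of its traffic when a seller's performance changes by a few multiples of $\rho$. An edge of size $\sigma$ is therefore worth a share $\sigma/\rho$ of the traffic to the seller, although it is worth only $\sigma$ per user to the system. The seller will spend the host's users to acquire it. This forces $\rho\gtrsim\sigma/\rho$, where $\sigma$ is the accuracy of ordinary learning.

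Second, with $N\ge2$ slots and inventories of $N+2$ items, commissions force linear regret in the worst case (Theorem 3). A seller can use a strong item to win an extra slot for a weak one.

Third, both losses are caused by the form of payment. If the host keeps the revenue and pays each seller for its audited ability to sell, then every equilibrium has the centralized regret rate, even under collusion (Theorem 4).

The remainder of the paper proceeds as follows. Section II reviews related work and Section III states the model. Section IV gives the algorithm for commissions, and Section V proves the lower bounds. Section VI gives the algorithm for retainers. Section VII concludes.

## II. Related Work

Learners that call other learners are studied in [1], [2], [5]–[7], always under the assumption that the called learner runs a prescribed algorithm. For a single centralized learner with Hölder rewards, the optimal regret exponent is $(\alpha+d)/(2\alpha+d)$ [3], [4]. Table I compares these exponents with ours.

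| Sellers | Payment | Slots | Regret exponent | Reference |
|---|---|---|---|---|
| centralized | none | $1$ | $\frac{\alpha+d}{2\alpha+d}$ | [3], [4] |
| obedient | commission | any | at most $\frac{2\alpha+d}{3\alpha+d}$ | [1] |
| selfish | commission | $1$ | $\frac{3\alpha+2d}{4\alpha+2d}$ | Theorems 1, 2 |
| selfish | commission | $\ge2$ | $1$ | Theorem 3 |
| selfish | audited retainer | any | at most $\frac{\alpha+d}{2\alpha+d}$ | Theorem 4 |

*Table I. Comparison with related work.*

The closest strategic model is that of competing bandits [8]–[10], in which firms choose learning algorithms in order to attract users. There the behavior of the users is given, and the question is which algorithms the firms adopt. We design the rule that routes the users, let it respond to realized sales, and determine the best achievable regret.

In bandits with strategic arms [11], [12], an arm withholds or improves its reward, but it has no bandit problem of its own to solve. In truthful bandit auctions [13], [14], the mechanism chooses the displayed item. Linear contracts with one learning agent, whose actions are observed, are studied in [15].

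Several of our tools are known. We use the UCB rule [16], successive elimination [17], and the idea of adding a learner's regret bound to its empirical mean [6]. A softmax response to competing learners appears in [8]. Bounding all equilibria by what each player can secure is a standard method, used in different forms in [18]–[20]. That the private value of information can exceed its social value is due to Hirshleifer [21]. Our lower bound hides information in a linear code, as in [22]. Random audits are classical in contract theory [23], and our payment is a randomly truncated estimator in the spirit of [24].

## III. Problem Formulation

There is one host and there are $M\ge2$ sellers. The host has $N$ recommendation slots. Seller $j$ has an inventory of at least $N$ and at most $F_{\max}$ items. The horizon $T$ is known.

### A. Notation

Logarithms are natural and $(y)_+=\max(y,0)$. The symbols $O,\Omega,\Theta$ hide constants that depend on $L,\alpha,d,M,N,F_{\max}$, and a tilde also hides powers of $\log T$. We write
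$$\sigma:=T^{-\alpha/(2\alpha+d)},$$
so that the centralized regret is of order $\sigma T$.

### B. Users, recommendations and revenues

At time $t$ a user with context $x_t\in[0,1]^d$ arrives. The host chooses a recommendation vector $\mathbf m_t$ from
$$\mathcal L:=\Big\{\mathbf m\in\mathbb Z_{\ge0}^M:\ \sum_j m_j=N\Big\},\qquad A:=|\mathcal L|.$$
Each seller $j$ that is given slots is told $(x_t,\mathbf m_t)$ and fills them with a set $S$ of its items. It has at most $K:=\max_{n\le N}\binom{F_{\max}}{n}$ choices.

Prices are at most $1/N$. The revenue from seller $j$'s items is $Y_{j,t}$, so $\sum_jY_{j,t}\le1$. The host and seller $j$ both observe $Y_{j,t}$. The host does not observe $S$.

**Assumption 1.** Given the state defined below, the past and all choices at time $t$, the mean of $Y_{j,t}$ is $r_j(x_t,S,\mathbf m_t)$. For known $L>0$ and $\alpha\in(0,1]$,
$$|r_j(x,S,\mathbf m)-r_j(x',S,\mathbf m)|\le L\|x-x'\|^\alpha .$$

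This covers both the independent and the group-dependent purchase probabilities of [1].

### C. Definition of environments and mechanisms

The *state* consists of the inventories, the prices, the functions $r_j$ and the context sequence. An *environment* is a prior on states together with an information structure. Each seller knows the list of its items and sees its own requests and revenues. Before each time slot it may also receive a private signal, which can depend in any way on the state and the past. Signals can represent a seller's own customers or its knowledge of its rivals.

A *mechanism* is a randomized rule, to which the host commits, for choosing $\mathbf m_t$. It may exchange messages with the sellers, from finite sets. Our algorithms use neither messages nor the prior.

### D. Definition of commissions

Under a *commission* $c\in(0,1)$, the host receives $cY_{j,t}$ and seller $j$ keeps the rest. We drop the factor $1-c$ and take the payoff of seller $j$ to be $\sum_tY_{j,t}$. In our lower bounds all prices are equal, so they also apply to the fixed commission per sale of [1].

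### E. Objective, equilibrium and the regret

A strategy profile is an *$\epsilon$-equilibrium* if no seller can raise its expected payoff by more than $\epsilon$ by changing its strategy. An equilibrium is a $0$-equilibrium. One exists whenever the environment is finite.

Let $v_j(x,\mathbf m):=\max_Sr_j(x,S,\mathbf m)$, which is zero if $m_j=0$. The regret is
$$R:=\mathrm{OPT}-E\sum_{t,j}Y_{j,t},\qquad \mathrm{OPT}:=E\sum_t\max_{\mathbf m}\sum_jv_j(x_t,\mathbf m).$$
The expectations include the prior. Under a commission the host loses $cR$.

## IV. A Referral Algorithm for Selfish Sellers

### A. Indices and the safe strategy

As in [1], we divide $[0,1]^d$ into $m_T^d$ equal cubes, called cells. We take $m_T=\lceil T^{1/(2\alpha+d)}\rceil$. Cell $l$ receives $T_l$ users, and $v_{j,l}(\mathbf m)$ is the value of $v_j(\cdot,\mathbf m)$ at its center. Set
$$h:=L(\sqrt d/m_T)^\alpha,\qquad \Lambda:=\log(2MAKT^2),\qquad b(n):=h+2\sqrt{K\Lambda/n},$$
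with $b(0):=1$. Also set
$$B_l:=hT_l+5\sqrt{AK\Lambda T_l},\qquad B:=hT+5\sqrt{AK\Lambda m_T^dT}.$$
Then $\sum_lB_l\le B$ by the Cauchy–Schwarz inequality, and $B=O(\sigma T\sqrt{\log T})$.

The host keeps a *record* for each triple $(l,j,\mathbf m)$ with $m_j>0$. Let $\bar Y(n)$ be the mean revenue of seller $j$ in the first $n$ uses of $\mathbf m$ in cell $l$. The *index* of the record is
$$g(0):=1,\qquad g(n):=\min\{g(n-1),\ \bar Y(n)+b(n)\}.$$
It lies in $[0,1]$ and never increases.

The *safe strategy* of a seller treats each of its records separately. It tries every set $S$ once. After that it displays a set that maximizes $\bar Y_S+\sqrt{\Lambda/n_S}$, where $\bar Y_S$ and $n_S$ are the mean revenue and the number of uses of $S$ in that record.

**Lemma 1.** Fix the state, a mechanism and any strategies. There is an event $\mathcal E$ with $P(\mathcal E^c)\le1/(2MT^2)$ on which the following hold for every record $(l,j,\mathbf m)$ and every $n$ that it reaches, with $v=v_{j,l}(\mathbf m)$.

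(a) $g(n)\le v+2b(n)$.

(b) If seller $j$ uses the safe strategy, then $g(n)\ge v$, and its revenue in these $n$ uses is at least $n(v-b(n))$.

*Proof.* Let $\mathcal E$ be the event that, for every record, set $S$ and $n\le T$, the differences $Y_{j,t}-r_j(x_t,S,\mathbf m)$ over the first $n$ uses of $S$ sum to at most $\sqrt{n\Lambda}$ in absolute value. At most $T$ cells are visited. By the Azuma–Hoeffding inequality, $P(\mathcal E^c)\le2MAKT^2e^{-2\Lambda}=e^{-\Lambda}$.

On $\mathcal E$, the total noise in $n$ uses of a record is at most $\sum_S\sqrt{n_S\Lambda}\le\sqrt{Kn\Lambda}$. Every mean is at most $v+h$. Hence $\bar Y(n)\le v+b(n)$, which gives (a).

For (b), the set that is best at the center of the cell always has score at least $v-h$. Consider a set used $n_S\ge1$ times. If $n_S\ge2$, its score was at least $v-h$ when it was last chosen. In either case its revenue is at least
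$$(n_S-1)(v-h)-\sqrt{\Lambda(n_S-1)}\ \ge\ n_S(v-h)-2\sqrt{\Lambda n_S}.$$
Summing over $S$ gives $\bar Y(n)\ge v-b(n)$ for every $n\geq1$, and hence $g(n)\ge v$. ∎

Thus no seller can keep its index far above its ability, and every seller can keep its index from falling below it.

### B. Definition of SOR

Let $N=1$, so that recommendation vectors are sellers and $A=M$. The algorithm *Soft Optimistic Referral* (SOR) uses $\tau:=\sqrt{B/T}$ and acts as follows at each time slot.

1. Find the cell of $x_t$, and let $g=(g_1,\dots,g_M)$ be the current indices in that cell.
2. Refer the user to seller $j$ with probability $\phi_j(g):=e^{g_j/\tau}/\sum_ke^{g_k/\tau}$.
3. Observe the revenue and update the record of that seller.

### C. Analysis of the regret of SOR

We first show that each seller can secure a share of the traffic. Write $v_l=(v_{1,l},\dots,v_{M,l})$.

**Lemma 2.** Fix the state. If seller $j$ uses the safe strategy under SOR, then, whatever the other sellers do, its expected revenue is at least
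$$\sum_l\phi_j(v_l)\Big(v_{j,l}T_l-\frac{2B_l}{\tau}\Big)-B-\frac1M .$$

*Proof.* Consider a time slot in cell $l$ at which seller $k$ has had $n_k$ referrals in that cell. Put $e_k=\min\{1,2b(n_k)/\tau\}$. On $\mathcal E$, Lemma 1 gives $e^{v_{j,l}/\tau}\le e^{g_j/\tau}$ and $e^{v_{k,l}/\tau}\ge(1-e_k)e^{g_k/\tau}$. Therefore
$$\phi_j(v_l)\le\frac{\phi_j(g)}{1-\sum_{k\ne j}\phi_k(g)e_k}.$$
On every outcome, it follows that
$$\phi_j(g)\ge\phi_j(v_l)\Big(1-\frac2\tau\sum_k\phi_k(g)b(n_k)\Big)-\mathbf 1_{\mathcal E^c}.$$
The sum over $k$ is the conditional mean of $b(n_k)$ for the seller $k$ that is chosen. Over all users of the cell, these terms add up to at most $B_l$, because $\sum_{i<n}b(i)\le hn+5\sqrt{K\Lambda n}$.

So seller $j$ receives in expectation at least $\phi_j(v_l)(T_l-2B_l/\tau)-T_lP(\mathcal E^c)$ referrals in cell $l$. On $\mathcal E$, its revenue from $n$ referrals there is at least $nv_{j,l}-B_l$. Sum over $l$, and use $v_{j,l}\le1$ and $2TP(\mathcal E^c)\le1/M$. ∎

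These guarantees add up to almost the optimal revenue, which gives our first theorem.

**Theorem 1.** Let $N=1$ and let the sellers be paid by commission. In every environment, every $\epsilon$-equilibrium of SOR satisfies
$$R\le(2+\log M)\sqrt{TB}+(M+1)B+M\epsilon+1,$$
that is, $R=\tilde O\big(T^{(3\alpha+2d)/(4\alpha+2d)}\big)+M\epsilon$.

*Proof.* Each seller could switch to the safe strategy. So it earns at least the prior mean of the bound in Lemma 2, less $\epsilon$. The entropy of $\phi(v_l)$ is at most $\log M$, so $\sum_j\phi_j(v_l)v_{j,l}\ge\max_jv_{j,l}-\tau\log M$. Also $E\sum_lT_l\max_jv_{j,l}\ge\mathrm{OPT}-hT$. Summing over the sellers gives
$$R\le\tau T\log M+2B/\tau+(M+1)B+M\epsilon+1 .$$
Substitute $\tau=\sqrt{B/T}$. ∎

**Remark 1.** Unequal commissions $c_j$ are handled by replacing $Y_{j,t}$ with $c_jY_{j,t}$, which does not change any seller's preferences. The host's own inventory can then be included as a seller with $c_j=1$ that uses the safe strategy.

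## V. Limits of Commissions

We now show that Theorem 1 is tight. We build an environment in which a seller can gain a small edge on late users by experimenting on early ones. Two features keep the host from preventing this. The experiments are invisible to the host, and a few experiments reveal nothing, so the host cannot neutralize the edge by testing the seller on a small sample of contexts.

### A. Definition of the hard environment

The second feature comes from the following form of the Gilbert–Varshamov bound.

**Lemma 3.** For every $\nu\ge1$ there is a set $\mathcal C\subset\{-1,1\}^{40\nu}$ such that, for $w$ uniform on $\mathcal C$, any $4\nu$ coordinates are independent and uniform, and any $36\nu$ coordinates determine $w$.

*Proof.* The binary entropy of $0.1$ is below $0.47$, so at most $2^{18.8\nu}$ binary vectors of length $40\nu$ have weight at most $4\nu$. Let $G$ be a uniformly random $20\nu\times40\nu$ matrix over $\mathbb F_2$. The expected number of $y\ne0$ such that $yG$ has weight at most $4\nu$ is at most $2^{-1.2\nu}$. So is the expected number of $z\ne0$ of weight at most $4\nu$ with $Gz=0$. Hence some $G$ admits neither. Its row space has minimum distance above $4\nu$, and any $4\nu$ of its columns are linearly independent. Take this row space, written with signs. ∎

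Throughout, $T$ is large in terms of $L,\alpha,d$. Set
$$\nu=\Big\lfloor (T/\log^2T)^{\frac d{2\alpha+d}}\Big\rfloor,\quad n=\Big\lfloor\frac T{40\nu}\Big\rfloor,\quad s=8\sqrt{\frac{\log T}{n}},\quad \delta=\frac1{64\sqrt{n\log T}},$$
$$\kappa=\frac{\min(L,1)}9,\quad J=\lceil\delta^{-1/2}\rceil,\quad I=2000(J+1),\quad\beta=\frac\kappa I,\quad\Delta=\frac{J\delta}4 .$$
Then $\delta=O(\sigma)$ and $\delta=\Omega(\sigma\log^{-3/2}T)$. The numbers $\beta$, $\Delta$ and $1/J$ are all $\Theta(\sqrt\delta)$, and $s=512\,\delta\log T=o(\beta)$.

*Users.* Place $39\nu$ *early points* in $[0,1/3]^d$ and $\nu$ *late points* in $[2/3,1]^d$, at mutual distances $\Omega(\nu^{-1/d})$. Each point receives $n$ or $n+1$ users. All early users arrive before all late users. The number of late users is $T_2\ge\nu n\ge T/80$.

*State.* The random part of the state consists of three independent variables.

- The codeword $w$ is uniform on $\mathcal C$, with one coordinate $w_u$ for each point $u$.
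- The *early level* $i$ is uniform on $\{0,\dots,I\}$.
- The *late level* $k$ equals $0$ with probability $1/4$, equals $J$ with probability $1/4$, and is otherwise drawn uniformly from $\{0,\dots,J\}$. Its distribution is denoted by $(\pi_k)$.

*Items.* All prices are $1$, and purchases are independent given the state. Every seller other than seller 1 has one item, with purchase probability $1/2$. Put
$$b_i=\tfrac12+\kappa+i\beta,\qquad a_k=\tfrac12-\delta-\Delta+k\delta/2 .$$
Seller 1 has four items, with the following purchase probabilities.

| Item | Early point $u$ | Late point $u$ |
|---|---|---|
| plain | $b_i$ | $a_k$ |
| probe $+$ | $b_i-\beta+sw_u$ | $a_k+\delta w_u$ |
| probe $-$ | $b_i-\beta-sw_u$ | $a_k-\delta w_u$ |
| null | $0$ | $0$ |

The nonzero entries lie in $[\frac12-\kappa,\frac12+2\kappa]\subset[\frac14,\frac34]$. Between an early and a late point, an item's probability changes by at most $3\kappa\le L/3$. Between two points of the same kind it changes by at most $2s=o(\nu^{-\alpha/d})$. So the Hölder condition holds on the points. By McShane's theorem [25], a real $\alpha$-Hölder function on a subset extends to the whole space with the same constant. Clipping the extension to $[0,1]$ gives Assumption 1.

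*Information.* Seller 1 is told $i$ at the start, and is told $k$ just before the first late user. There are no other signals. In particular, nobody is told $w$.

### B. Analysis of the regret with one slot

Fix a mechanism and a strategy profile, with regret $R$. Let $X$ be the revenue of seller 1 from late users. Call an early user *served* if seller 1 shows it a non-null item. Call an early point *starved* if fewer than $n/2$ of its users are served. Let $\mathcal G_2$ be the event that at most $3\nu$ points are starved.

**Lemma 4.** The expected number of probes shown to early users is at most $2R/\beta$. Moreover,
$$P(\mathcal G_2^c)\le\frac{54R}{\kappa T},\qquad E[X\mid k=J]\ge\frac{T_2}2-\frac{6R}\Delta,\qquad E[X\mid k=0]\le\frac{4R}\Delta .$$

*Proof.* Every user contributes nonnegative expected regret. An early probe contributes at least $\beta-s\ge\beta/2$, which proves the first claim. An unserved early user contributes at least $\kappa$, and on $\mathcal G_2^c$ there are at least $3\nu n/2\geq 3T/160$ of them. Markov's inequality gives the second claim.

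Given $k=0$, or given $k=J$, the regret is at most $4R$. When $k=0$, the best late item of seller 1 has probability $\frac12-\Delta$. Each late referral to seller 1 then costs at least $\Delta$, which gives the last claim.

When $k=J$, that probability is $\frac12+\Delta$. In expectation at most $4R/\Delta$ late users go to other sellers, who earn at most $2R/\Delta$ from them. The total expected late revenue is at least $T_2/2-4R$. This gives the third claim. ∎

So a seller with small regret rarely probes. The next lemma shows that it then fails to find the better late item. The *history* of seller 1 is everything it has seen and done, including the item that it is now displaying.

**Lemma 5.** On an enlarged probability space there are a random variable $Z$, generated during the early phase, and an event $\mathcal G_1$ determined by $Z$, with the following properties.

(a) $P(\mathcal G_1^c)\le0.07+O\big(R\log T/(\beta T)\big)$.

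(b) Condition on $i$, $k$, the early history, and a value of $Z$ in $\mathcal G_1$. With probability at least $1-2T^{-3}$, at every late referral the probability of a sale given the history and $Z$ is at most $a_k+\delta/2$.

*Proof.* Condition on $i$ and let $n'=\lfloor(10^{-3}/s)^2\rfloor=\Theta(n/\log T)$. For each early point $u$ and each probe, draw in advance the sequence of outcomes of its displays at $u$. The first $n'$ outcomes of the two probes have joint law $Q_+$ or $Q_-$, according to the sign of $w_u$.

For $y\in[\frac14,\frac34]$, the Bernoulli divergence satisfies $\mathrm{KL}(y',y)\le\frac{16}3(y'-y)^2$. By Pinsker's inequality, the total variation distance $\eta$ between $Q_+$ and $Q_-$ is at most $5s\sqrt{n'}\le0.005$. Write $Q_\pm=(1-\eta)Q_0+\eta Q'_\pm$. Generate these outcomes using independent coins $\zeta_u$ of bias $\eta$, drawing from $Q_0$ when $\zeta_u=0$.

Call $u$ *exposed* if $\zeta_u=1$ or if probes are displayed more than $n'$ times at $u$. Let $Z$ consist of the coins, the set of exposed points and the values $w_u$ at those points. Let $\mathcal G_1$ be the event that at most $3\nu$ points are exposed. By Lemma 4, the expected number of exposed points is at most $0.005\cdot39\nu+2R/(\beta n')$. Markov's inequality gives (a).

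The early history and $Z$ can be generated by looking at $w_u$ only when $u$ becomes exposed. Given both, $w$ is therefore uniform among the codewords that agree with $Z$. On $\mathcal G_1$, Lemma 3 shows that the $\nu$ late coordinates are independent and uniform.

During the late phase the posterior of these coordinates remains a product. The log-odds of $w_u$ is a sum of at most $2n$ terms, one for each probe displayed at $u$. Each term has absolute value at most $8\delta$. Given $w$ and the past, its mean has absolute value at most $22\delta^2$. The total drift is thus at most $44n\delta^2\le1/2$. By the maximal Azuma–Hoeffding inequality, the martingale part ever exceeds $1/2$ in absolute value with probability at most
$$2\exp\big(-1/(1024\,n\delta^2)\big)=2T^{-4}.$$
So with probability at least $1-2T^{-3}$, all the log-odds stay in $[-1,1]$. Then every posterior mean of a late $w_u$ stays in $[-\frac12,\frac12]$, which gives (b). ∎

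We now construct the deviation. Under the fixed profile, let $U_i$ be the expected revenue of seller 1 given $i$, and let $V_{i,k}:=E[X\mathbf 1_{\mathcal G_1}\mid i,k]$.

**Lemma 6.** For each $i<I$, seller 1 has a strategy for early level $i+1$ whose expected revenue is at least
$$U_i+\frac{V_{i,J}-V_{i,0}}{2(J+1)}-T\,P(\mathcal G_2^c\mid i)-1 .$$

*Proof.* The seller will run a copy of its original strategy and imitate the sales of that copy.

The host and the other sellers learn about the state only through the messages and sales of seller 1. Given the history of seller 1, their private histories are therefore independent of the state and of $Z$. So the law of the original play is determined by their strategies, the strategy of seller 1, the law of $Z$ given the early history, and the probability $\hat q$ of each sale given the history. In the late phase we condition $\hat q$ on $Z$ as well. Any procedure that reproduces these conditional laws reproduces the law of the play.

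*Early phase.* The seller tells the copy that the early level is $i$, and relays all requests and messages. When the copy selects an item, the seller computes its $\hat q$, which is at most $b_i$. With probability $\hat q/b_i$ it displays a uniformly random probe, and otherwise it displays the null item. It reports the outcome to the copy.

At the true level $i+1$, the probes have probabilities $b_i\pm sw_u$. So the sale has probability exactly $\hat q$, whatever $w$ is. The early play, as seen by the copy and by everyone else, has its original law at level $i$.

*Decoding.* Let $\xi_t\in\{-1,0,1\}$ be the sign of the probe that is really displayed, or $0$ for the null item. When the copy serves a user at $u$, we have $\hat q/b_i\ge1/2$. The conditional mean of $w_u\xi_tY_{1,t}$ is then at least $s/2$.

At each point that is not starved, the seller estimates $w_u$ by the sign of $\sum\xi_tY_{1,t}$ over the first $\lceil n/2\rceil$ served users. By the Azuma–Hoeffding inequality, each estimate is wrong with probability at most $e^{-ns^2/16}=T^{-4}$. On $\mathcal G_2$ the seller estimates at least $36\nu$ coordinates. So it recovers all of $w$, except with probability $P(\mathcal G_2^c\mid i)+T^{-3}$.

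*Late phase.* The seller samples $Z$ from its conditional law given the history of the copy. It then learns the true late level $k$. If $k<J$ and $\mathcal G_1$ holds, it tells the copy that the level is $k+1$ with probability $1/(2(J+1)\pi_k)$, which is at most $1$. Otherwise it tells the copy $k$.

Knowing $w$, the seller can produce any sale probability up to $a_k+\delta$ by mixing the better probe with the null item. If the copy was told $k$, this covers every possible $\hat q$. If it was told $k+1$, then by Lemma 5(b), except with probability $2T^{-3}$, we always have
$$\hat q\le a_{k+1}+\delta/2=a_k+\delta .$$

If the imitation never failed, the expected revenue would be
$$U_i+\sum_{k<J}\frac{V_{i,k+1}-V_{i,k}}{2(J+1)}=U_i+\frac{V_{i,J}-V_{i,0}}{2(J+1)}.$$
The actual play can be coupled to agree with this ideal play until the first failure. A failure has probability at most $P(\mathcal G_2^c\mid i)+3T^{-3}$, and it costs at most $T$. ∎

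The deviation gives up one early level in exchange for one late level. There are many more early levels than late ones, so on average an early level is worth less.

**Theorem 2.** Let $N=1$, $M\ge2$ and $F_{\max}\ge4$, and let the sellers be paid by commission. There are $c_0>0$ and $T_0$, depending only on $L,\alpha,d$, such that for $T\ge T_0$ the following holds in the environment above. Every $\epsilon$-equilibrium of every mechanism satisfies
$$R+\epsilon\ge c_0\,T^{(3\alpha+2d)/(4\alpha+2d)}\big/\log^2T .$$

*Proof.* Since $\delta=\Omega(\sigma\log^{-3/2}T)$, it suffices to show that $R+\epsilon=\Omega(T\sqrt\delta/\log T)$. Suppose that $R\le c_1T\sqrt\delta/\log T$, for a small constant $c_1$. Then Lemma 5(a) gives $P(\mathcal G_1^c)\le1/8$, and $10R/\Delta\le T_2/16$. The event $\mathcal G_1$ is independent of $k$, so Lemma 4 gives
$$\frac1{I+1}\sum_{i<I}(V_{i,J}-V_{i,0})\ \ge\ T_2\Big(\frac12-P(\mathcal G_1^c)-\frac1{I+1}\Big)-\frac{10R}\Delta\ \ge\ \frac{T_2}4\ \ge\ \frac T{320}.$$

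Let seller 1 use the strategy of Lemma 6 at each early level $1,\dots,I$, and its original strategy at level $0$. Its gain is at most $\epsilon$. Since $\sum_{i<I}(U_i-U_{i+1})\ge-T$, we obtain
$$\epsilon\ \ge\ \frac T{640(J+1)}-\frac T{I+1}-\frac{54R}\kappa-1\ \ge\ \frac T{1000(J+1)}-\frac{54R}\kappa-1 .$$
The right side is $\Omega(T\sqrt\delta)$. ∎

**Corollary 1.** Let $N=1$, $M\ge2$ and $F_{\max}\ge4$, with commissions. The minimax equilibrium regret over finite environments is $\tilde\Theta(T^{(3\alpha+2d)/(4\alpha+2d)})$. This holds whether a mechanism is judged by its best or by its worst equilibrium.

Theorem 2 also applies to any protocol that has regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ when it is obeyed. In the hard environment, seller 1 gains $\tilde\Omega(T^{(3\alpha+2d)/(4\alpha+2d)})$ by disobeying it.

### C. Analysis of the regret with several slots

With several slots, commissions fail even when there is nothing for the sellers to learn.

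**Theorem 3.** Let $N\ge2$, $M\ge2$ and $F_{\max}\ge N+2$, and let the sellers be paid by commission. There is an environment, with equal prices and independent purchases that do not depend on the context, in which every $\epsilon$-equilibrium of every mechanism satisfies $R+\epsilon\ge T/(60N)$.

*Proof.* All prices are $1/N$. Seller 2 has $N-2$ items with purchase probability $1$ and two with probability $1/2$. Any further sellers have only null items. Seller 1 has $N$ null items and two good items. It is equally likely to be *flat*, with probabilities $(0.6,0.6)$, or *steep*, with probabilities $(0.9,0.45)$. Only seller 1 is told which.

The steep type can imitate the flat type exactly. When the flat type would show one good item, it shows its first item with probability $2/3$. When the flat type would show both, it shows both with probability $8/9$. It fills the remaining slots with null items. In the second case it sells two items with probability $0.36$ and one item with probability $0.48$, as the flat type does. Hence the expected revenues of the two types satisfy $U_{\rm st}\ge U_{\rm fl}-2\epsilon$.

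Let $R_{\rm fl}$ and $R_{\rm st}$ be the regrets given the type. In the flat state, each omission of a good item of seller 1 costs at least $0.1/N$. In the steep state, each display of its second item costs at least $0.05/N$. Therefore
$$U_{\rm fl}\ge1.2\,T/N-6R_{\rm fl},\qquad U_{\rm st}\le0.9\,T/N+9R_{\rm st}.$$
Since $R_{\rm fl}+R_{\rm st}=2R$, we get $0.3\,T/N\le18R+2\epsilon$. ∎

## VI. Paying for Ability

In both lower bounds, a seller profits from traffic that should go to others. We now remove this motive. The host keeps all revenue and pays each seller a retainer based on its indices. The payoff of a seller is this payment. The number of slots $N$ is arbitrary.

The difficulty is that a weak seller receives few users, so its index stays well above its ability. Paying for this excess would reward sellers for being dropped early. Testing every seller at length would cause large regret. We test a dropped seller at length only with small probability, and scale up the result.

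### A. Definition of EAR

The algorithm *Elimination with Audited Retainers* (EAR) uses an audit probability $\gamma:=\min\{1,B/T\}$, which is at least $1/T$, and a scale $\lambda>0$. It treats the cells separately. Within a cell, $g(\mathbf m)$ denotes the sum of the current indices of the sellers with $m_j>0$. Every vector is initially *active*.

1. Serve the users of the cell in passes. A pass uses each active or audited vector once.
2. After pass $n$, *retire* each active vector with $g(\mathbf m)<\max_{\mathbf m'\text{ active}}g(\mathbf m')-2Nb(n)$.
3. When a vector retires, toss a fresh coin. With probability $\gamma$ the vector is *audited* from then on. Otherwise it is never used again in this cell.

For a record $(l,j,\mathbf m)$, let $g^{\rm end}$ be its final index. Let $g^\circ$ be its index when $\mathbf m$ retires, or its final index if $\mathbf m$ never retires. Put $\omega=1$ if $\mathbf m$ never retires, $\omega=1/\gamma$ if it is audited, and $\omega=0$ otherwise. The score of the record is
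$$W:=g^\circ+\omega\,(g^{\rm end}-g^\circ).$$
After time $T$, seller $j$ is paid $\lambda\sum_lT_l\sum_{\mathbf m:\,m_j>0}W_{l,j,\mathbf m}$.

### B. Analysis of the regret of EAR

Define the *shortfall* of a record as $D:=(v_{j,l}(\mathbf m)-g^\circ)_+$. Let $D_l$ be the sum of the shortfalls of all records in cell $l$. Put $n_l:=\lfloor T_l/A\rfloor$. Considering the cases $T_l<A$ and $T_l\ge A$ separately shows that $T_lb(n_l)\le B_l$.

The first lemma says that each seller pays for its own shortfall.

**Lemma 7.** Fix the state and a record, and write $v=v_{j,l}(\mathbf m)$. For all strategies,
$$E[W]\le v+2b(n_l)-E[D]+\frac1{2T}.$$
If seller $j$ uses the safe strategy, then $E[W]\ge v-\frac1{2T}$, whatever the other sellers do.

*Proof.* The audit coin is tossed after $g^\circ$ is determined. So $E[\omega f(g^\circ)]=E[f(g^\circ)]$ for every bounded function $f$. Also $P(\mathcal E^c)/\gamma\le1/(2T)$.

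Let $u=v+2b(n_l)$. If $\omega>0$, then $\mathbf m$ is used at least $n_l$ times. On $\mathcal E$, Lemma 1(a) then gives $g^{\rm end}\le\min(g^\circ,u)$. On every outcome we therefore have
$$W\le g^\circ-\omega(g^\circ-u)_++\mathbf 1_{\mathcal E^c}/\gamma .$$
Taking expectations gives $E[W]\le E[\min(g^\circ,u)]+\frac1{2T}$, and $\min(g^\circ,u)\le u-D$.

Under the safe strategy, $g^{\rm end}\ge v$ on $\mathcal E$. Hence $W\ge g^\circ+\omega(v-g^\circ)-\mathbf 1_{\mathcal E^c}/\gamma$. Take expectations again. ∎

The second lemma says that the host loses little beyond the shortfalls.

**Lemma 8.** For all strategies, $R\le E\sum_lT_lD_l+4NB+AB+1$.

*Proof.* Fix a cell and suppose that $\mathcal E$ holds. Write $v(\mathbf m)=\sum_jv_{j,l}(\mathbf m)$ and $v^*=\max_{\mathbf m}v(\mathbf m)$. Let $D(\mathbf m)$ be the total shortfall of the records of $\mathbf m$. Indices never increase, so $g(\mathbf m)\ge v(\mathbf m)-D(\mathbf m)$ up to and including the moment at which $\mathbf m$ retires.

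Start with a vector $\mathbf m^0$ that attains $v^*$. If $\mathbf m^r$ retires after pass $n$, let $\mathbf m^{r+1}$ be an active vector with the largest index at that moment. It does not retire after that pass. A vector involves at most $N$ sellers, so Lemma 1(a) gives
$$v(\mathbf m^{r+1})\ge g(\mathbf m^{r+1})-2Nb(n)>g(\mathbf m^r)\ge v(\mathbf m^r)-D(\mathbf m^r).$$
The vectors in this chain are distinct. Hence at all times some active vector has index at least $v^*-D_l$.

A vector that remains active after pass $n$ therefore has index at least $v^*-D_l-2Nb(n)$. By the definition of the index, its mean revenue is at least $v^*-D_l-3Nb(n)$.

A vector that is used $n\ge2$ times while active remained active after pass $n-1$. So for every $n\ge1$, the revenue from $n$ such uses falls short of $nv^*$ by at most
$$1+nD_l+3N\big(hn+2\sqrt{K\Lambda n}\big).$$
Summing over the vectors that are used gives at most $T_lD_l+3NB_l$.

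Three other terms remain. Replacing contexts by cell centers costs at most $NhT\le NB$. The expected number of audited vectors in a cell is at most $\gamma A$, so audits cost at most $\gamma AT\le AB$. The event $\mathcal E^c$ costs at most $1$. ∎

**Theorem 4.** For every $N\ge1$ and every environment, every $\epsilon$-equilibrium of EAR satisfies
$$R\le6NAB+M\epsilon/\lambda,$$
that is, $R=\tilde O\big(T^{(\alpha+d)/(2\alpha+d)}\big)+M\epsilon/\lambda$. The bound with $\epsilon=0$ also holds if the sellers collude to maximize their total expected payment. If $\lambda=(1-c)/A$, the expected revenue of the host net of payments is at least
$$c\cdot\mathrm{OPT}-8NAB-M\epsilon/\lambda .$$

*Proof.* The total expected payment is at least the sum of what the sellers can secure with the safe strategy, less $M\epsilon$. The same is true, with $\epsilon=0$, under collusion, since all sellers could play safe. Each cell has at most $NA$ records. Comparing the two bounds in Lemma 7 gives
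$$E\sum_lT_lD_l\le NA(2B+1)+M\epsilon/\lambda .$$
The regret bound follows from Lemma 8, since $A\ge2$ and $B\ge5$.

By the first bound in Lemma 7, the total expected payment is at most
$$\lambda A\,(\mathrm{OPT}+NhT+2NB+N)\le\lambda A\,(\mathrm{OPT}+4NB).$$
Subtracting this from $\mathrm{OPT}-R$ gives the last claim. ∎

### C. Comparison of SOR and EAR

SOR uses only the percentage commission of [1], so a seller is never charged more than it sells. By Theorems 2 and 3, no mechanism of that kind can improve its exponent or extend it to several slots.

EAR attains the centralized exponent, which improves on [1] even for obedient sellers. It also leaves the host with what a commission $c$ would earn from perfectly informed and obedient sellers, up to a term of the order of the regret. Its drawback is that an audit can make a seller's payment large and negative. The incentives in EAR therefore rely on risk neutrality and on the host's ability to collect.

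## VII. Conclusion

We determined how much a host loses when the sellers to whom it refers its users are selfish learners, for Hölder revenues and arbitrary arrivals. Under percentage commissions, the worst-case regret is the geometric mean of the horizon and the centralized regret with one slot, up to logarithmic factors, and it is linear with several slots. Audited retainers restore the centralized rate in every equilibrium.

Three questions remain open. Theorem 2 uses nonstationary arrivals and a correlated prior, and we do not know the optimal rate without them. We have not optimized the dependence on the numbers of sellers, items and slots. Finally, our upper bounds concern one host. They do not cover networks in which the same agents refer users to one another and can retaliate across sites.

## References

[1] C. Tekin, S. Zhang and M. van der Schaar, "Distributed online learning in social recommender systems," arXiv:1309.6707, 2013.

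[2] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568, 2013.

[3] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," *COLT*, 2010.

[4] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Annals of Statistics*, 2013.

[5] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

[6] A. Cutkosky, A. Das and M. Purohit, "Upper confidence bounds for combining stochastic bandits," preprint, 2020.

[7] I-H. Hou, "Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback," *MobiHoc*, 2024.

[8] Y. Mansour, A. Slivkins and Z. S. Wu, "Competing bandits: Learning under competition," *ITCS*, 2018.

[9] G. Aridor, Y. Mansour, A. Slivkins and Z. S. Wu, "Competing bandits: The perils of exploration under competition," arXiv:2007.10144, 2020.

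[10] M. Jagadeesan, M. I. Jordan and N. Haghtalab, "Competition, alignment, and equilibria in digital marketplaces," arXiv:2208.14423, 2022.

[11] M. Braverman, J. Mao, J. Schneider and S. M. Weinberg, "Multi-armed bandit problems with strategic arms," *COLT*, 2019.

[12] S. A. Esmaeili, S. Shin and A. Slivkins, "Robust performance incentivizing algorithms for multi-armed bandits with strategic agents," *AAAI*, 2025.

[13] M. Babaioff, Y. Sharma and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," arXiv:0812.2291, 2008.

[14] K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica, "VCG mechanism design with unknown agent values under stochastic bandit feedback," arXiv:2004.08924, 2020.

[15] "Repeated linear contract under joint learning," arXiv:2612.46752.

[16] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

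[17] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, 2006.

[18] A. Blum, M. Hajiaghayi, K. Ligett and A. Roth, "Regret minimization and the price of total anarchy," *STOC*, 2008.

[19] E. Csóka, H. Liu, A. Rodivilov and A. Teytelboym, "A collusion-proof efficient dynamic mechanism," working paper.

[20] "The cost of incentives in sequential allocation with noisy feedback," arXiv:2612.46168.

[21] J. Hirshleifer, "The private and social value of information and the reward to inventive activity," *American Economic Review*, 1971.

[22] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Laboratories Technical Journal*, 1984.

[23] D. Mookherjee and I. Png, "Optimal auditing, insurance, and redistribution," *Quarterly Journal of Economics*, 1989.

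[24] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[25] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, 1934.
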